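# Marked Hawkes Count Moments via a Single Pathwise Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasting an information cascade with a Hawkes process calls for the mean and variance of a future event count, given the events seen so far. Zhang, Aravamudan and Anagnostopoulos (2022) treat these moments for general marked Hawkes processes through a generation-by-generation branching analysis. We obtain both from one identity, found by integrating the definition of the intensity against a suitable weight. The proof needs no branching representation, generating function or uniqueness theorem for Volterra equations, and it assumes no subcriticality. It establishes their Theorem 4.7 together with closed forms for both moments. The closed forms printed in their paper turn out to need correction: the variance is too small even without marks, and the mean can fail when marks alter the shape of the excitation. Their point predictor for retweet counts is unaffected.

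## 1. Introduction

In an information cascade, each message raises the chance of further messages, and a Marked Hawkes Point Process (MHPP) is a standard model of this feedback. Once a cascade has been watched until time $t_c$, its size at a later time is usually forecast by the conditional mean count. The conditional variance is the mean squared error of that forecast.

The main result of Zhang et al. (2022), their Theorem 4.7, expresses these two quantities through the unconditional moments of an MHPP with a modified base intensity. Their Theorem 4.5 then supplies convolution series for the latter. The derivation passes through the event times in each generation, generating functions and their derivatives, and the covariances between generations. A shorter route is available through martingale representations, which are obtained by solving a Volterra equation with random forcing.

This paper makes two contributions. The first is a proof that dispenses with both constructions. We integrate the intensity against a deterministic weight, chosen so that the result is already a compensated sum over events. The one resulting identity shows that the count is integrable, gives its mean and, together with the elementary isometry for compensated sums, gives its variance. We prove the isometry as well, so the only input from point process theory is the meaning of a conditional intensity. The outcome, Theorem 4.4, contains Theorem 4.7 of Zhang et al. under their assumptions alone.

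The second contribution is a correction. Their Theorem 4.7 is true as stated, but the series used to evaluate it are false in general. Theorem 4.4 gives the correct series, and Proposition 5.1 shows where the two differ.

Section 2 reviews earlier derivations and Section 3 fixes the model. Section 4 states the results, Section 5 compares them with the published expressions, and Section 6 specializes them to retweet cascades. Section 7 concludes. The whole proof of the main theorem is in Appendix A.

## 2. Related Works

One line of work starts from the branching representation of Hawkes & Oakes (1974). Gao et al. (2018) and O'Brien et al. (2020) use it to derive nonlinear equations for transforms of the count, from which moments are extracted. Roueff & von Sachs (2017) work directly with moments of clusters. By other means, Cui et al. (2020) derive differential equations for moments, and Haimovich et al. (2020) treat conditional moments for exponential excitation. Hillairet & Réveillac (2023) use Malliavin calculus to find the covariance of an unmarked, subcritical process with constant base intensity. Our variance formula reduces to theirs in that setting.

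The closest work, and the shortest earlier route we know, is the martingale representation of Bacry et al. (2013, Lemmas 2–4). Marked versions are given by Horst & Xu (2021) and Sen et al. (2026, Proposition 2.1). On that route, one bounds the expected count, proves unique solvability of a renewal equation, and solves that equation both for the mean and along each path. To reach the variance, one rewrites the pathwise solution as a stochastic integral, applies the isometry and inserts the mean intensity.

For the plain count, our Eq. (9) is the integrated form of that representation. The moment formulas can therefore also be deduced from those works under their hypotheses, and we claim no priority for them. What is simpler here is the derivation. The uniqueness lemma, the two inversions and the rewriting are replaced by one integration of a finite sum, which also yields the bound on the expected count.

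Several ingredients are borrowed. Truncation at the $n$th event is used as in Bacry et al. (2013, Lemma 2). The modified base intensity appears in Chen & Tan (2018, Section 2.5) and Zhang et al. (2022, Lemma 4.6). The isometry is classical. Pairing a linear equation with a solution of its adjoint is a standard duality device; Hernández Ruíz (2026), for instance, uses test functions and adjoint convolutions for long-time Hawkes covariances.

## 3. Marked Hawkes Point Process

Let $N(t)$ count the events up to time $t$ of a point process with ground intensity

$$\lambda^*(t)\triangleq b(t)+\sum_{(t',m'):\,t'<t}\phi_{m'}(t-t'), \tag{1}$$

where the sum runs over event times and their marks, and $\phi_m(t)$ is jointly measurable. We adopt the assumptions of Zhang et al.:

**A.1** The non-negative functions $b$ and $\phi_m$ are integrable and almost everywhere positive on $\mathbb R^+$. Their integrals are denoted by $\eta$ and $\gamma_m$.

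**A.2** Marks are unpredictable: each is drawn from a fixed law $g$, independently of its event time and of the past.

We write $\mathbb E_m$ for integration against $g$, and set $\gamma\triangleq\mathbb E_m\{\gamma_m\}$ and $\nu\triangleq\mathbb E_m\{\gamma_m^2\}$. Functions of time vanish at negative arguments, $u$ is the indicator of $[0,\infty)$, $\delta$ is the unit mass at $0$, and $0\cdot\infty=0$.

Fix a finite history $\mathcal H_{t_c}$ observed up to $t_c\ge0$, and a horizon $\tau\ge0$. Conditional expectation and variance given this history are denoted by $\mathbb E_c$ and $\mathrm{Var}_c$. List the subsequent events as $(t_c+s_i,m_i)$, with $0<s_1<s_2<\cdots$. If the $i$th event does not exist, put $s_i=\infty$ and omit it from sums. Let $s_\infty\triangleq\lim_i s_i$, and let

$$K\triangleq\sum_i u(\tau-s_i)=N(t_c+\tau)-N(t_c).$$

We do not assume that $K$ is finite.

Collect the known terms of Eq. (1) into the integrable function

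$$\hat b(s)\triangleq b(t_c+s)+\sum_{(t',m')\in\mathcal H_{t_c}}\phi_{m'}(t_c+s-t'),\qquad s\ge0. \tag{2}$$

Then, for $0<s<s_\infty$,

$$\lambda(s)\triangleq\lambda^*(t_c+s)=\hat b(s)+\sum_{i:\,s_i<s}\phi_{m_i}(s-s_i). \tag{3}$$

To say that the process has this intensity and mark law $g$ means that

$$\mathbb E_c\Big\{\sum_i H(s_i,m_i)\Big\}=\mathbb E_c\Big\{\int_0^{s_\infty}\lambda(s)\,\mathbb E_m\{H(s,m)\}\,ds\Big\} \tag{4}$$

for every non-negative predictable $H$ (Jacod, 1975; Brémaud, 1981, Chapter VIII). By subtraction, Eq. (4) also holds for signed $H$ when both sides are finite for $|H|$. We use only integrands that are a deterministic function times a left-continuous adapted process, and these are predictable.

## 4. MHPP Count Moments

Section 4.1 gives the pathwise identity and its consequence for weighted counts. Section 4.2 deduces the two moments. Throughout,

$$\bar\phi\triangleq\mathbb E_m\{\phi_m\},\qquad \rho\triangleq\sum_{k\ge0}\bar\phi^{*k},\qquad \bar\phi^{*0}\triangleq\delta .$$

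### 4.1. Weighted Event Counts

To a measurable weight $f\ge0$ we attach

$$F\triangleq\rho*f,\qquad h_m\triangleq f+\phi_m*F. \tag{5}$$

Since $\rho=\delta+\bar\phi*\rho$, these satisfy

$$\mathbb E_m\{h_m\}=F. \tag{6}$$

Intuitively, for $f=u$, the value $h_m(x)$ is the amount by which an event with mark $m$ raises the forecast when time $x$ remains.

**Lemma 4.1** (Pathwise Identity). *For every $n\ge1$,*

$$\sum_{i\le n}f(\tau-s_i)+\int_0^{s_n}\lambda(s)F(\tau-s)\,ds\;\le\;(\hat b*F)(\tau)+\sum_{i\le n}h_{m_i}(\tau-s_i), \tag{7}$$

*with equality if $s_n>\tau$.*

By Eq. (6), the integral on the left is exactly the compensator of the sum on the right. This is the reason for our choice of $F$. To record the consequence, define for deterministic $H\ge0$ the compensated sum

$$M_H(s)\triangleq\sum_{i:\,s_i\le s}H(s_i,m_i)-\int_0^s\lambda(v)\,\mathbb E_m\{H(v,m)\}\,dv, \tag{8}$$

and call $H$ *summable* if $\mathbb E_c\{\sum_{s_i\le\tau}H(s_i,m_i)\}<\infty$.

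**Proposition 4.2** (Weighted Counts). *Suppose that $\int_0^\tau\bar\phi<\infty$, as holds whenever $\gamma<\infty$. Then $\mathbb E_c\{K\}<\infty$. For bounded $f\ge0$, the function $H(s,m)=h_m(\tau-s)$ is summable and, almost surely,*

$$\sum_i f(\tau-s_i)=(\hat b*\rho*f)(\tau)+M_H(\tau). \tag{9}$$

*For every measurable $f$ with values in $[0,\infty]$,*

$$\mathbb E_c\Big\{\sum_i f(\tau-s_i)\Big\}=(\hat b*\rho*f)(\tau). \tag{10}$$

### 4.2. Conditional Mean and Variance

The classical isometry turns the variance of a count into the mean of another weighted count. The following version assumes no second moment.

**Lemma 4.3** (Isometry). *If $K<\infty$ almost surely and $H$ is summable, then, in $[0,\infty]$,*

$$\mathbb E_c\{M_H(\tau)^2\}=\mathbb E_c\Big\{\sum_{i:\,s_i\le\tau}H(s_i,m_i)^2\Big\}.$$

The main theorem now follows by using Proposition 4.2 twice, with the weights $u$ and

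$$q\triangleq\mathbb E_m\big\{(u+\phi_m*\rho*u)^2\big\}, \tag{11}$$

where the square is pointwise.

**Theorem 4.4** (Conditional Count Moments). *Assume A.1 and A.2. For the given history, let $\hat N$ be an MHPP started empty, with base intensity $\hat b$, excitation functions $\phi_m$ and mark law $g$. For every $\tau\ge0$,*

$$\mathbb E_c\{N(t_c+\tau)\}=N(t_c)+\mathbb E\{\hat N(\tau)\}=N(t_c)+(\hat b*\rho*u)(\tau). \tag{12}$$

*Whenever this mean is finite,*

$$\mathrm{Var}_c\big(N(t_c+\tau)\big)=\mathrm{Var}\big(\hat N(\tau)\big)=(\hat b*\rho*q)(\tau). \tag{13}$$

*The mean is finite if $\gamma<\infty$, and the variance is finite if $\nu<\infty$.*

The first equalities in Eqs. (12) and (13) are Theorem 4.7 of Zhang et al. The second equalities are the closed forms. Taking $t_c=0$ with an empty history gives the unconditional moments. When $\gamma<\infty$, the proof does not use the positivity in A.1.

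## 5. Comparison with the Published Expressions

It suffices to compare unconditional moments, since conditioning only replaces $b$ by $\hat b$. Assume $\nu<\infty$ and put

$$\zeta\triangleq\gamma\,\mathbb E_m\{\phi_m/\gamma_m\},\qquad a_k\triangleq(u*b*\zeta^{*k})(t).$$

Corollary 4.3 and Theorem 4.5 of Zhang et al. give $\sum_k a_k$ as the mean of $N(t)$, and the following as its variance:

$$V_{\rm pub}(t)\triangleq\sum_{k\ge0}\Big(a_k+2\sum_{j>k}a_j\Big)\Big(1+\frac{\nu\,a_k}{\eta\gamma^2}\sum_{j=0}^{k-1}\gamma^{-j}\Big). \tag{14}$$

Call the excitation *separable* if $\phi_m/\gamma_m$ does not depend on $m$. This includes the unmarked case.

**Proposition 5.1** (Discrepancies). *Assume A.1, A.2 and $\nu<\infty$.*

*(i) For separable excitation, the published mean is correct, but $V_{\rm pub}(t)<\mathrm{Var}(N(t))$ for every $t>0$. For example, if $b(t)=\phi_m(t)=e^{-t}$, then $\mathrm{Var}(N(1))=7/3$, whereas $V_{\rm pub}(1)\le2+1/(2e)<2.19$.*

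*(ii) If $m$ is uniform on $\{1,2\}$ and $\phi_m(t)=e^{-mt}$, then the published mean exceeds $\mathbb E\{N(t)\}$ for $0<t\le\ln2$.*

Both discrepancies originate in Proposition 4.1 of Zhang et al. It averages the offspring delay densities without weighting each mark by its expected number of offspring, which produces $\zeta$ in place of $\bar\phi$. It also treats the event times within a generation as independent, although siblings share their parent's random birth time.

The second problem can be seen without our theorem. In the unmarked case, let $\Phi\triangleq u*\phi$. The first-generation count is compound Poisson, with variance $a_1+(b*\Phi^2)(t)$. The published value is $a_1+(b*\Phi)(t)^2/\eta$, which is strictly smaller by the Cauchy–Schwarz inequality and $\int_0^t b<\eta$.

## 6. Retweet Cascades

The CASPER predictor of Zhang et al. is applied with $b=0$ and $\phi_m(s)=\gamma_m\beta e^{-\beta s}$, where $\gamma_m=\alpha m^\kappa/\beta$. Its empirical mark law has $\nu<\infty$. Here

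$$\hat b(s)=\hat\eta\beta e^{-\beta s},\qquad \hat\eta\triangleq\sum_{(t',m')\in\mathcal H_{t_c}}\gamma_{m'}e^{-\beta(t_c-t')}.$$

Put $c\triangleq\beta(1-\gamma)$ and $w(s)\triangleq\beta\int_0^se^{-cv}dv$. Summing the exponential series gives $\rho=\delta+\gamma\beta e^{-cs}$. Hence

$$(\hat b*\rho)(s)=\hat\eta\beta e^{-cs},\qquad q=u+2\gamma w+\nu w^2 .$$

The conditional mean is $N(t_c)+\hat\eta\,w(\tau)$, which agrees with their Eq. (16). For $\gamma\ne1$ and $x\triangleq c\tau$, integrating Eq. (13) gives

$$\mathrm{Var}_c\big(N(t_c+\tau)\big)=\hat\eta\left[\frac{1-e^{-x}}{1-\gamma}+\frac{2\gamma\,\big(1-(1+x)e^{-x}\big)}{(1-\gamma)^2}+\frac{\nu\,\big(1-2xe^{-x}-e^{-2x}\big)}{(1-\gamma)^3}\right]. \tag{15}$$

For $\gamma=1$, the variance is $\hat\eta\,[\beta\tau+(\beta\tau)^2+\nu(\beta\tau)^3/3]$. Thus CASPER's training objective and point predictions need no change, while its Chebyshev intervals should use these larger variances.

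## 7. Conclusion

Integrating the intensity of an MHPP against $\rho*f$ writes a weighted count as a known term plus a compensated sum. One choice of weight gives the conditional mean and a second gives the conditional variance. This proves the main theorem of Zhang et al. (2022) directly from the definition of the process and corrects the accompanying closed forms.

## References

Bacry, E., Delattre, S., Hoffmann, M., and Muzy, J.-F. Some limit theorems for Hawkes processes and application to financial statistics. *Stochastic Processes and their Applications*, 123(7):2475–2499, 2013. Lemma numbers follow arXiv:1202.0842.

Brémaud, P. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

Chen, F. and Tan, W. H. Marked self-exciting point process modelling of information diffusion on Twitter. *The Annals of Applied Statistics*, 12(4):2175–2196, 2018.

Cui, L., Hawkes, A., and Yi, H. An elementary derivation of moments of Hawkes processes. *Advances in Applied Probability*, 52(1):102–137, 2020.

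Gao, X., Zhou, X., and Zhu, L. Transform analysis for Hawkes processes with applications in dark pool trading. *Quantitative Finance*, 18(2), 2018. arXiv:1710.01452.

Haimovich, D., Karamshuk, D., Leeper, T. J., Riabenko, E., and Vojnovic, M. Popularity prediction for social media over arbitrary time horizons. arXiv:2009.02092, 2020.

Hawkes, A. G. and Oakes, D. A cluster process representation of a self-exciting process. *Journal of Applied Probability*, 11(3):493–503, 1974.

Hernández Ruíz, L. I. An exchangeable pair-Hawkes reference model and a cumulant obstruction for hard-sphere collision statistics. arXiv:2608.24595, 2026.

Hillairet, C. and Réveillac, A. Explicit correlations for the Hawkes processes. arXiv:2304.02376, 2023.

Horst, U. and Xu, W. Functional limit theorems for marked Hawkes point measures. *Stochastic Processes and their Applications*, 134:94–131, 2021. arXiv:1908.06703.

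Jacod, J. Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 31:235–253, 1975.

O'Brien, J. D., Aleta, A., Moreno, Y., and Gleeson, J. P. Quantifying uncertainty in a predictive model for popularity dynamics. *Physical Review E*, 101:062311, 2020.

Roueff, F. and von Sachs, R. Time-frequency analysis of locally stationary Hawkes processes. arXiv:1704.01437, 2017.

Sen, A., Selvamuthu, D., and Selvaraju, N. Functional limiting behaviour of non-stationary marked Hawkes processes under multi-scaling high-intensity regime. arXiv:2609.14068, 2026.

Zhang, X., Aravamudan, A., and Anagnostopoulos, G. C. Anytime information cascade popularity prediction via self-exciting processes. In *Proceedings of the 39th International Conference on Machine Learning*, PMLR 162:26028–26047, 2022.

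## A. Proofs

Every rearrangement of convolutions below involves non-negative terms and is justified by Tonelli's theorem. We also use one elementary fact.

**F.1** If $\int_0^\tau\bar\phi<\infty$, then $C\triangleq(\rho*u)(\tau)<\infty$. Indeed, choose $\theta\ge0$ with $\int_0^\tau e^{-\theta s}\bar\phi(s)\,ds\le1/2$. Then $(\bar\phi^{*k}*u)(\tau)\le e^{\theta\tau}2^{-k}$ for all $k$.

### A.1. Proof of Lemma 4.1

*Proof.* By Eq. (3), for almost every $s\in(0,s_n)$,

$$\lambda(s)=\hat b(s)+\sum_{i\le n}\phi_{m_i}(s-s_i).$$

Multiply by $F(\tau-s)$. Integrate the left side over $(0,s_n)$ and the right side over $(0,\infty)$ to get

$$\int_0^{s_n}\lambda(s)F(\tau-s)\,ds\le(\hat b*F)(\tau)+\sum_{i\le n}(\phi_{m_i}*F)(\tau-s_i).$$

Equality holds if $s_n>\tau$, because $F(\tau-s)=0$ for $s>\tau$. Now add $\sum_{i\le n}f(\tau-s_i)$ to both sides. □

### A.2. Proof of Proposition 4.2

*Proof.* By scaling, take $0\le f\le1$. Then $F\le C$ on $[0,\tau]$ by Fact F.1.

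Apply Eq. (4) to the integrands $\mathbf 1_{\{s\le s_n\}}h_m(\tau-s)$ and $\mathbf 1_{\{s\le s_n\}}F(\tau-s)$. By Eq. (6),

$$\mathbb E_c\Big\{\sum_{i\le n}h_{m_i}(\tau-s_i)\Big\}=\mathbb E_c\Big\{\int_0^{s_n}\lambda(s)F(\tau-s)\,ds\Big\}=\mathbb E_c\Big\{\sum_{i\le n}F(\tau-s_i)\Big\}\le C\,\mathbb E_c\{\min(K,n)\}. \tag{16}$$

Take expectations in Eq. (7) with $f=u$, and cancel this finite quantity from both sides. This leaves

$$\mathbb E_c\{\min(K,n)\}\le(\hat b*\rho*u)(\tau)\le C\int_0^\infty\hat b .$$

Hence $\mathbb E_c\{K\}<\infty$, and almost surely $s_n>\tau$ for all large $n$.

Return to any $0\le f\le1$. Letting $n\to\infty$ in Eq. (16) shows that $H$ is summable and that $\mathbb E_c\{M_H(\tau)\}=0$. The equality case of Eq. (7) is then Eq. (9), whose expectation is Eq. (10). For unbounded $f$, apply Eq. (10) to $\min(f,n)$ and use monotone convergence. □

### A.3. Proof of Lemma 4.3

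*Proof.* Write $M=M_H$ and $H_i=H(s_i,m_i)$. Let $\psi_n(x)$ equal $x^2$ for $|x|\le n$ and $2n|x|-n^2$ otherwise. Then $\psi_n$ is continuously differentiable, $|\psi_n'|\le2n$, and $\psi_n'$ is an antiderivative of $\psi_n''\triangleq2\cdot\mathbf 1_{[-n,n]}$.

On $[0,\tau]$, the path of $M$ has finitely many jumps and is absolutely continuous between them. The chain rule between jumps and Taylor's formula at each jump give

$$\begin{aligned}\psi_n(M(\tau))={}&\Big[\sum_{s_i\le\tau}\psi_n'(M(s_i-))H_i-\int_0^\tau\psi_n'(M(s-))\,\lambda(s)\,\mathbb E_m\{H(s,m)\}\,ds\Big]\\&+\sum_{s_i\le\tau}\int_0^{H_i}(H_i-y)\,\psi_n''\big(M(s_i-)+y\big)\,dy .\end{aligned}$$

The bracket has mean zero by Eq. (4), since $H$ is summable and $\psi_n'(M(s-))$ is bounded and predictable. As $n\to\infty$, the left side increases to $M(\tau)^2$ and the last sum increases to $\sum_{s_i\le\tau}H_i^2$. Take expectations and use monotone convergence. □

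### A.4. Proof of Theorem 4.4

*Proof.* It suffices to show that $K$ has conditional mean $(\hat b*\rho*u)(\tau)$ and conditional variance $(\hat b*\rho*q)(\tau)$. The same result, applied to $\hat N$ at time $0$ with an empty history, gives the same two expressions for the moments of $\hat N(\tau)$.

Suppose that $\int_0^\tau\bar\phi<\infty$, and take $f=u$. Eq. (10) gives the mean. Since $q=\mathbb E_m\{h_m^2\}$,

$$\mathrm{Var}_c(K)\overset{(9)}{=}\mathbb E_c\{M_H(\tau)^2\}\overset{\text{Lemma 4.3}}{=}\mathbb E_c\Big\{\sum_i h_{m_i}(\tau-s_i)^2\Big\}\overset{(4)}{=}\mathbb E_c\Big\{\sum_i q(\tau-s_i)\Big\}\overset{(10)}{=}(\hat b*\rho*q)(\tau).$$

On $[0,\tau]$ we have $q\le\mathbb E_m\{(1+C\gamma_m)^2\}$, so the variance is finite if $\nu<\infty$. This completes the proof when $\gamma<\infty$.

**Non-integrable mean excitation.** The published series presuppose $\gamma<\infty$, but A.1 also permits $\gamma=\infty$. Let $\tau^*\triangleq\sup\{x\ge0:\int_0^x\bar\phi<\infty\}$. Horizons $\tau<\tau^*$ were treated above, and $\tau=0$ is trivial.

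If $\tau=\tau^*>0$, let the horizon increase to $\tau$. By Eq. (4), almost surely no $s_i$ equals $\tau$, so the first two moments of the count converge by monotone convergence. Each closed form is $\hat b*G$ for a non-decreasing $G$, namely $\rho*u$ or $\rho*q$. Such a convolution is left-continuous, again by monotone convergence, because $G$ has at most countably many jumps. The mean formula therefore passes to the limit, and so does the variance formula when the limiting mean is finite.

If $\tau>\tau^*$, then $(\hat b*\rho*u)(\tau)\ge(\hat b*\bar\phi*u)(\tau)=\infty$, since $\hat b>0$ almost everywhere. Were $\mathbb E_c\{K\}$ finite, we would have $s_\infty>\tau$ almost surely, and Eqs. (3) and (4) would give

$$\mathbb E_c\{K\}=\mathbb E_c\Big\{\int_0^\tau\lambda\Big\}\ge\mathbb E_c\Big\{\sum_i(\phi_{m_i}*u)(\tau-s_i)\Big\}\ge(\hat b*\bar\phi*u)(\tau)=\infty .$$

So the mean and its closed form are both infinite. □

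## B. Proof of Proposition 5.1

*Proof.* **(i)** Separability gives $\zeta=\bar\phi$, so $\sum_k a_k$ is the mean in Eq. (12). Define

$$W\triangleq\rho*u-u,\qquad b_j\triangleq b*\bar\phi^{*j},\qquad r_j\triangleq\sum_{k\ge j}a_k .$$

Then $\int_0^\infty b_j=\eta\gamma^j$, $\;r_{j+1}=(b_j*W)(t)$ and $r_j\to0$. Also $\phi_m*\rho*u=(\gamma_m/\gamma)W$, so $q=u+2W+(\nu/\gamma^2)W^2$. Eq. (13) becomes

$$\mathrm{Var}(N(t))=\sum_{j\ge0}(a_j+2r_{j+1})+\frac{\nu}{\gamma^2}\sum_{j\ge0}(b_j*W^2)(t)<\infty. \tag{17}$$

In Eq. (14), substitute $a_k(a_k+2r_{k+1})=r_k^2-r_{k+1}^2$ and sum over $k>j$ first. This gives

$$V_{\rm pub}(t)=\sum_{j\ge0}(a_j+2r_{j+1})+\frac{\nu}{\gamma^2}\sum_{j\ge0}\frac{r_{j+1}^2}{\eta\gamma^j}. \tag{18}$$

By the Cauchy–Schwarz inequality,

$$r_{j+1}^2\le\Big(\int_0^t b_j\Big)(b_j*W^2)(t)\le\eta\gamma^j\,(b_j*W^2)(t).$$

For $j=0$ the second inequality is strict, because A.1 gives $\int_0^tb<\eta$ and $(b*W^2)(t)>0$. Comparing Eqs. (17) and (18) proves the strict inequality.

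In the example, $\eta=\gamma=\nu=1$, $\;b*\rho=u$ and $W(s)=s$ for $s\ge0$. Thus $\mathrm{Var}(N(1))=\int_0^1(1+s)^2ds=7/3$. At $t=1$ we have $r_0=1$, $\;r_1=1/e$ and $\sum_{j\ge1}r_j=(u*W)(1)=1/2$. Since $r_j$ decreases in $j$, Eq. (18) yields

$$V_{\rm pub}(1)=2+\sum_{j\ge1}r_j^2\le2+\frac1{2e}.$$

**(ii)** Here $\gamma=3/4$, $\;\bar\phi(s)=(e^{-s}+e^{-2s})/2$ and $\zeta(s)=3(e^{-s}+2e^{-2s})/8$. Hence

$$\zeta(s)-\bar\phi(s)=\frac{2e^{-2s}-e^{-s}}{8}>0\qquad\text{for }0\le s<\ln2 .$$

For $0<t\le\ln2$, it follows that $a_k\ge(u*b*\bar\phi^{*k})(t)$ for every $k$, strictly so for $k=1$. By Eq. (12), the right sides sum to the finite value $\mathbb E\{N(t)\}$. □
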